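\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Vol}{\mathrm{Vol}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}\;}

\title{Polynomial-Time Certification of Transport MCMC\\
for Stiff Closed-Form Models of Bounded Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
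Certifying the spectral gap of a flow-based independence sampler means bounding a density ratio uniformly. Covering arguments do this at a cost exponential in the dimension and polynomial in the stiffness of the target. We show that both costs can be avoided for hierarchical models. Let the potential be a sum of closed-form factors of bounded nesting depth, with an interaction graph of bounded tree-depth, and suppose that its intermediate values on a box have a known dynamic range of $B$ bits. In time polynomial in the length of the formula, in $B$ and in $b$, a deterministic algorithm \emph{(i)} builds a triangular flow whose spectral gap on the box is at least $1-2^{-b}$, and \emph{(ii)} computes to $b$ significant bits the gap, on the box, of any trained flow with the same structure. The dimension may grow, the stiffness may be exponentially large, and no convexity or nondegeneracy is assumed. Given an explicit tail bound, the construction extends to all of $\R^d$; this covers the banana and Neal's funnel in every dimension. Conversely, \emph{(iii)} certification is NP-hard on chain-structured models. Unless P${}={}$NP, bounded tree-depth is therefore the exact threshold among subgraph-closed classes of interaction graphs. The main tool is a covering by polynomial shear charts, which approximates a Lipschitz sum of many semialgebraic functions of a fixed number of variables, to exponential accuracy, by a minimum of polynomially many polynomials. The exponent of the running time grows rapidly with the two depths, so these are complexity results and not a practical method.
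\end{abstract}

\section{Introduction}
\label{sec:intro}

Transport MCMC proposes from a normalizing flow $q$ and corrects the proposal by a Metropolis--Hastings step \citep{Parno2018}. For the independence sampler, the spectral gap equals the essential infimum of $q/\pi$, where $\pi$ is the target. A certificate must therefore exclude every region that the flow underweights, however small. It must also account for the unknown normalising constant.

\citet{Hu2026a} approaches this problem by covering a credible set with independent draws from $\pi$ and interpolating between them. That paper reports certificates for a banana target in dimensions two and five, the second obtained by straightening the target with a polynomial shear. It names three barriers to going further: dimension (through boundary curvature), stiffness, and tail coverage. A companion paper \citep{Hu2026b} shows that point evaluations of a Lipschitz log-ratio cannot avoid the curse of dimensionality. It certifies instead a chain restricted to a core, whose target mass is not certified.

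A Bayesian posterior, however, comes with a formula. We ask which formulas permit a certificate whose cost is polynomial in the dimension and in the \emph{logarithm} of the stiffness. The answer is governed by the \emph{tree-depth} of the interaction graph. In a nested hierarchical model this is at most the number of scalar parameters met on the way from the top level down to one group. It does not grow with the number of groups or observations.

In Contributions 1--3, the tree-depth and the nesting depth of the factors are fixed. The formula has length $n$. On the box under study, a bound of $B$ bits on the dynamic range of its intermediate values is supplied (Section~\ref{sec:setup}).

\paragraph{Contribution 1: Certified flows in polynomial time.}
In deterministic time $\poly(n+B+b)$ we compute the log-evidence on a box to within $2^{-b}$, together with a triangular flow whose gap on that box is at least $1-2^{-b}$ (Theorem~\ref{thm:main}). The target may be multimodal or singular. The algorithm runs on a Turing machine and uses no samples from $\pi$.

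\paragraph{Contribution 2: The gap of a trained flow.}
For a given flow of bounded depth that respects the hierarchy, we compute the true gap on a box to $b$ significant bits within the same time bound (Corollary~\ref{cor:trained}). The weights of the network enter through their bit length.

\paragraph{Contribution 3: Certificates on the whole space.}
Given an explicit tail bound, we obtain gap at least $1-2^{-b}$ for the unrestricted target on $\R^d$, at polynomial expected cost per proposal (Theorem~\ref{thm:global}).

\paragraph{Contribution 4: A matching barrier.}
When the interaction graph is a path, it is NP-hard to distinguish a gap of at least $1/2$ from a gap of at most $2^{-d}$. Unless NP${}={}$RP, no efficient procedure supplies proposals with an inverse-polynomial gap for all such models (Theorem~\ref{thm:hard}). This gives a dichotomy for subgraph-closed classes of graphs (Corollary~\ref{cor:dichotomy}).

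\medskip\noindent
Table~\ref{tab:summary} lists some consequences.

\begin{table}[ht]
\centering
\caption{Scope of the results. Factors have bounded nesting depth. On a box, the running time is polynomial in $n+B+b$.}
\label{tab:summary}
\medskip
\begin{tabular}{@{}lccl@{}}
\toprule
Target & Dimension & Tree-depth & Conclusion\\
\midrule
banana & any & $2$ & $\gamma\ge 1-2^{-b}$ on $\R^d$\\
Neal's funnel & any & $2$ & $\gamma\ge 1-2^{-b}$ on $\R^d$\\
random intercepts, $k$ shared parameters & any & $\le k+1$, fixed & $\gamma\ge 1-2^{-b}$ on a box\\
any closed-form model & fixed & $\le d$ & $\gamma\ge 1-2^{-b}$ on a box\\
stiff chains & growing & unbounded & NP-hard\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Outline.}
Section~\ref{sec:background} collects background, and Section~\ref{sec:why} explains why ordinary variable elimination is too slow. Section~\ref{sec:charts} proves the approximation theorem on which the algorithm rests. Section~\ref{sec:cert} derives the certificates, Section~\ref{sec:barrier} proves hardness, and Section~\ref{sec:discussion} states the limitations.

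\section{Background}
\label{sec:background}

\subsection{The spectral gap of the independence sampler}

The independence sampler proposes $x'\sim q$ and accepts with probability $\min\{1,\pi(x')q(x)/(\pi(x)q(x'))\}$. Its spectral gap is $\gamma=\inf_f \mathcal E(f)/\Var_\pi(f)$, where $\mathcal E$ is the Dirichlet form and $f$ ranges over nonconstant functions in $L^2(\pi)$. The following formula is classical \citep{Liu1996,MT1996}.

\begin{lemma}[Exact gap]\label{lem:gap}
For densities $\pi$ and $q$ on $\R^d$, we have $\gamma=\operatorname{ess\,inf}_\pi\, q/\pi$.
\end{lemma}

\begin{proof}
With $g=q/\pi$,
\[
\mathcal E(f)=\frac12\iint \bigl(f(x)-f(y)\bigr)^2\min\{g(x),g(y)\}\,\pi(dx)\,\pi(dy)\;\ge\;(\operatorname{ess\,inf} g)\,\Var_\pi(f).
\]
For $t>\operatorname{ess\,inf} g$, take $A\subseteq\{g<t\}$ with $0<\pi(A)<1$. Then $\mathcal E(1_A)\le t\,\Var_\pi(1_A)$.
\end{proof}

\begin{remark}[Gap and oscillation]
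Write $\osc$ for the oscillation of $\log(\pi/q)$. Lemma~\ref{lem:gap} gives $\gamma\ge e^{-\osc}$. The stronger inequality $\gamma\ge 2/(1+e^{\osc})$ used by \citet{Hu2026a,Hu2026b} does not hold in general. If $\pi/q$ takes two values in ratio $M>1$, the larger on a set of vanishing $q$-mass, then $\gamma\to 1/M<2/(1+M)$. We use only Lemma~\ref{lem:gap}.
\end{remark}

\subsection{Tree-depth}
\label{sec:treedepth}

The \emph{interaction graph} of a potential $U=\sum_a U_a$ joins two variables when they occur in a common factor $U_a$. An \emph{elimination forest} is a rooted forest on the variables such that every edge of the graph joins a vertex to one of its ancestors. The variables of each factor then lie on one root-to-leaf path. The \emph{height} is the largest number of vertices on such a path, and the \emph{tree-depth} is the least height of an elimination forest.

Depth-first search produces an elimination forest whose height is at most the number of vertices of a longest path in the graph. Conversely, a graph of tree-depth $h$ contains no path on $2^h$ vertices \citep{NO2012}. Bounded tree-depth is thus equivalent to the absence of long paths, and a forest of bounded height is then easy to find.

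\subsection{Real algebra in fixed dimension}

Polynomials have rational coefficients and are stored densely. When the number of variables is bounded, each of the following takes polynomial time \citep{Collins1975,BPR2006}:
\begin{itemize}[nosep]
\item computing resultants, discriminants and square-free parts;
\item eliminating quantifiers and deciding sentences over the ordered field $\R$;
\item listing the sign conditions realised by a family of polynomials;
\item computing a cylindrical decomposition adapted to such a family, with a defining formula for each cell.
\end{itemize}
The real roots of a univariate polynomial can be computed to $b$ bits in time polynomial in its length and in $b$. Throughout, the degree of a ``polynomial'' bound may depend on the quantities that have been declared fixed. Lipschitz constants refer to the maximum norm.

\section{Why Standard Elimination Is Too Slow}
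\label{sec:why}

Variable elimination \citep{Dechter1999} integrates out the leaves of the forest and passes a message, a function of the ancestors, up to each parent. Each message has boundedly many variables. The difficulty is to store it.

Consider a star with hyperparameter $x$ and potential
\[
U(x,y_1,\dots,y_J)=U_0(x)+\beta\sum_{j=1}^J\bigl(y_j^4-4(x+j)\,y_j\bigr).
\]
For large $\beta$, the log-message from leaf $j$ has leading term $3\beta|x+j|^{4/3}$. To control a density ratio it must be known to additive accuracy $O(1)$. A uniform grid needs a number of nodes that is a power of $\beta$. Because of the singularity at $x=-j$, a single polynomial needs a degree that is a power of $\beta$. Keeping the leading terms exactly does not help either, since their sum is an algebraic function of degree $3^J$. At the next level of a deeper hierarchy, this sum is what must be integrated.

With several hyperparameters the singularities lie on curved hypersurfaces, and refining an axis-parallel mesh around them is again too costly. We need a representation that follows these hypersurfaces, reaches exponential accuracy, and stays small when many messages are added.

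\begin{remark}[Related work]
Bounded treewidth gives approximation schemes for polynomial optimisation whose cost is polynomial in the inverse tolerance, as opposed to its logarithm \citep{BM2018}. For linear constraints and piecewise polynomial weights, \citet{Zeng2020} delimit exact integration: it is tractable on trees of small diameter and hard on chains. Tree-depth is also known to govern structured integer programs \citep{GO2018}. \citet{LMS2019} compute the volume of a fixed semialgebraic set in time nearly linear in the number of digits. In the transport literature, \citet{SBM2018} relate conditional independence to the sparsity of triangular maps. \citet{ZM2022} prove exponential approximation rates for positive analytic densities on a cube, with constants depending on the density and the dimension. We know of no earlier algorithm for nonconvex polynomial potentials that is polynomial at once in the dimension, the logarithm of the stiffness and the number of digits, even on stars.
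\end{remark}

\section{Shear Charts and Polynomial Envelopes}
\label{sec:charts}

In this section the dimension $k$ is fixed. Write $\D_r=\{u\in\C^k:\max_i|u_i|<r\}$. A \emph{shear chart} is a map $\varphi$ of the form
\[
\varphi_i(u)=s_iu_i+p_i(u_1,\dots,u_{i-1}),\qquad s_i\in\Q\setminus\{0\},\quad i=1,\dots,k,
\]
with rational polynomials $p_i$. The banana chart of \citet{Hu2026a} is an example. The inverse of a shear chart is again a shear chart, and since $k$ is fixed it has polynomial size. A polynomial in chart coordinates is therefore a polynomial in the original coordinates.

\subsection{Covering lemma}

\begin{lemma}[Shear covering]\label{lem:cover}
Given a nonzero $P\in\Q[x_1,\dots,x_k]$ and $b\ge1$, one can compute, in time polynomial in $b$ and the length of $P$, a polynomially bounded integer $L$ and a list of pairs $(\varphi,\sigma)$ with the following properties. Each $\varphi$ is a shear chart, each $\sigma\in\Q^k$ has $\|\sigma\|_\infty\le2^{-b}$, and
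\begin{enumerate}[label=(\roman*),nosep]
\item every $x\in[0,1]^k$ satisfies $x+\sigma\in\varphi([-1,1]^k)$ for some pair;
\item $|P\circ\varphi|\ge2^{-L}$ on $\D_4$ for every pair.
\end{enumerate}
\end{lemma}

The proof is an induction that alternates with the next statement.

\begin{lemma}[Root branches]\label{lem:roots}
Suppose that Lemma~\ref{lem:cover} holds in dimension $k$. Given a nonzero $Q\in\Q[x_1,\dots,x_k,y]$ and $b\ge1$, one can compute in polynomial time a polynomially bounded $L$ and pairs $(\varphi,\sigma)$, with $\|\sigma\|_\infty\le 2^{-b}$ and property (i), such that on $\D_4$
\begin{equation}\label{eq:factor}
Q(\varphi(u),y)=c(u)\prod_j\bigl(y-\rho_j(u)\bigr)^{m_j}.
\end{equation}
Here the branches $\rho_j$ are holomorphic, and
\[
|c|\ge2^{-L},\qquad|\rho_j|\le2^L,\qquad|\rho_i-\rho_j|\ge2^{-L}\quad(i\ne j).
\]
Every divisor of $Q$ factors in the same way, with a nonvanishing leading coefficient and constant exponents $m_j\ge0$. On $(-4,4)^k$ each branch is real everywhere or nowhere. For each real branch and each $b'$, a rational polynomial within $2^{-b'}$ of it on $\D_3$ can be computed in time polynomial in the input and in $b'$.
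\end{lemma}

\begin{proof}
If $Q$ does not involve $y$, apply Lemma~\ref{lem:cover} to $Q$. Otherwise let $Q_0$ be the square-free part of $Q$.

\step{Step 1 (Separation).}
Apply Lemma~\ref{lem:cover} to the product of three nonzero polynomials in $x$: the leading coefficients in $y$ of $Q$ and of $Q_0$, and the discriminant of $Q_0$ in $y$. Each is at most $2^{\poly}$ in modulus on $\varphi(\D_4)$, because $\varphi$ has polynomial size. Each is therefore also at least $2^{-\poly}$ there. Cauchy's bound shows that the roots of $Q_0(\varphi(u),\cdot)$ have modulus at most $2^{\poly}$. The product formula for the discriminant then shows that they are at least $2^{-\poly}$ apart.

\step{Step 2 (Branches).}
These roots are simple and $\D_4$ is simply connected, so they form holomorphic branches $\rho_j$. The leading coefficient of a divisor of $Q$ divides that of $Q$, so it does not vanish on the chart. The roots of the divisor vary continuously and lie among the separated values $\rho_j(u)$. Their multiplicities are therefore constant. For real $u$ the polynomial $Q_0(\varphi(u),\cdot)$ is real, and a root cannot leave the real line without meeting its conjugate. Hence each branch is real everywhere or nowhere on $(-4,4)^k$, and the real branches keep their order.

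\step{Step 3 (Approximation).}
The $j$th real branch at a rational point is the $j$th real root of a rational polynomial, so it can be evaluated to any precision in polynomial time. Its Taylor coefficient of multi-index $\alpha$ at the origin has modulus at most $2^L4^{-|\alpha|}$. Truncation at degree $O(L+b')$ thus costs at most $2^{-b'-1}$ on $\D_3$. By Cauchy's estimates, a divided difference with step $2^{-m}$ gives each retained coefficient with error at most $2^{\poly-m}$. A polynomially large $m$, and values computed to polynomially many bits, therefore suffice.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
For $k=0$ the polynomial is a nonzero constant and there is nothing to prove. Assume the lemma in dimension $k$, and let $P(x,y)$ have $k+1$ variables, degree $D$ in $y$, and leading coefficient $a(x)$. If $D=0$, extend the charts for $P$ by the identity in $y$. Assume $D\ge1$, and put $\tau=2^{-b}/(2D)$.

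\step{Step 1 (Real parts as roots).}
Let
\[
Q(x,y)=P(x,y)\,\operatorname{Res}_t\bigl(P(x,t),P(x,2y-t)\bigr).
\]
If $r_1,\dots,r_D$ are the roots of $P(x,\cdot)$, the resultant equals $a^{2D}\prod_{i,j}(2y-r_i-r_j)$. So for real $x$ with $a(x)\neq0$, every $\operatorname{Re}r_i$ is a root of $Q(x,\cdot)$. Apply Lemma~\ref{lem:roots} to $Q$. Its leading coefficient is $2^{D^2}a^{2D+1}$, so $|a\circ\varphi|\ge2^{-L-D}$ on every chart. The roots of $P$ are among the branches $\rho_j$.

\step{Step 2 (Freezing the differences).}
For $i\ne j$, a holomorphic logarithm of $\rho_i-\rho_j$ on $\D_4$ has real part at most $L+1$ in absolute value. Its partial derivatives are therefore at most $L+1$ in modulus on $\D_2$. Put $M=100(k+1)(L+1)$, and replace $\varphi$ by the charts $u\mapsto\varphi(c+u/M)$, where $c\in M^{-1}\mathbb Z^k\cap[-1,1]^k$. Property (i) is preserved. In the new coordinates,
\begin{equation}\label{eq:freeze}
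\left|\frac{\rho_i(u)-\rho_j(u)}{\rho_i(u')-\rho_j(u')}-1\right|\le e^{0.08}-1\le\frac1{10}
\qquad(u,u'\in\D_4,\ i\ne j).
\end{equation}
The new $\D_4$ lies in the old $\D_2$. For every real branch $\rho$ we can thus compute a rational polynomial $p_\rho$ with $|p_\rho-\rho|\le\tau/100$ on the new $\D_4$.

\step{Step 3 (Candidate charts).}
Take every base pair $(\varphi,\sigma)$, every real branch $\rho$, every offset $t=\pm\tau(1.01)^m$ with $m\ge0$ and $|t|\le2^{L+2}$, and every $i\in\{0,\dots,D\}$. Form the pair
\[
\Phi(u,w)=\Bigl(\varphi(u),\;p_\rho(u)+t+\tfrac{|t|}{25}\,w\Bigr),\qquad\Sigma=(\sigma,\,2\tau i).
\]
There are polynomially many candidates, each of polynomial size, and $\|\Sigma\|_\infty\le2^{-b}$. Keep those for which
\begin{equation}\label{eq:test}
|P\circ\Phi|\ge2^{-L-D}(\tau/2)^D\qquad\text{for all }u\in\D_4,\ |w|<4.
\end{equation}
This is a sentence in $2k+2$ real variables, so it can be decided in polynomial time. The retained pairs satisfy (ii), with a new polynomially bounded $L$.

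\step{Step 4 (The retained charts cover).}
Let $(x,y)\in[0,1]^{k+1}$. Choose a base pair with $x+\sigma=\varphi(u_0)$ and $u_0\in[-1,1]^k$. Each of the $D$ numbers $\operatorname{Re}r_j(u_0)$ is at distance less than $\tau$ from at most one of the $D+1$ points $y+2\tau i$. One of these points, $y'$, is therefore at distance at least $\tau$ from all of them.

Let $\rho$ be the real branch such that $\rho(u_0)$ is the nearest of these real parts to $y'$, and put $e=y'-\rho(u_0)$. Then $\tau\le|e|\le2^{L+2}$. Choose the offset $t$ with the sign of $e$ and with $|t|\le|e|\le1.01|t|$. We have
\[
|y'-p_\rho(u_0)-t|\le|e-t|+\tau/100\le|t|/50,
\]
so $(x+\sigma,y')\in\Phi([-1,1]^{k+1})$.

It remains to check \eqref{eq:test} for this candidate. Let $r$ be a root branch of $P$, and put $z=r(u_0)-\rho(u_0)$. By the choice of $\rho$,
\[
|e-z|=|y'-r(u_0)|\ge|e|,\qquad\text{and hence}\qquad|z|\le2|e-z|.
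\]
By \eqref{eq:freeze}, $r(u)-\rho(u)=(1+\zeta)z$ with $|\zeta|\le1/10$; this holds trivially if $r=\rho$. Thus
\[
\Phi_{k+1}(u,w)-r(u)=(e-z)+(t-e)+\tfrac{|t|}{25}w+\bigl(p_\rho(u)-\rho(u)\bigr)-\zeta z.
\]
The last four terms have total modulus at most $(0.01+0.16+0.01+0.2)\,|e-z|$. The left side therefore has modulus at least $|e-z|/2\ge\tau/2$. Multiplying over the $D$ roots and by $|a\circ\varphi|$ gives \eqref{eq:test}.
\end{proof}

\begin{remark}[Related work on parametrisation]
Covering a semialgebraic set by charts that extend to a larger polydisc, with geometric refinement around clusters of roots, is an idea of \citet{Yomdin2015} and \citet{BN2019}. The latter prove polynomial bounds on the number of charts. Lemma~\ref{lem:cover} adds three features that we need. The charts have polynomial inverses, small shifts replace the removal of an exceptional set, and the bit complexity is polynomial.
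\end{remark}

\subsection{Envelope theorem}

An \emph{envelope} is a function $\min_iP_i$ on $[0,1]^k$, stored as a list of rational polynomials. An envelope of length $m$ is bounded by $2^{\poly(m)}$ and is $2^{\poly(m)}$-Lipschitz. Both bounds can be read from its coefficients.

\begin{theorem}[Envelope approximation]\label{thm:envelope}
Fix $k$. Let $F_1,\dots,F_J:[0,1]^k\to\R$ be semialgebraic functions, given by quantifier-free formulas over $\Q$ for their graphs. Suppose that $F=\sum_jF_j$ is $2^b$-Lipschitz. Then an envelope $E$ with $\sup|E-F|\le2^{-b}$ can be computed in time polynomial in $b$ and the total length of the formulas.
\end{theorem}

The summands need not be continuous, and the algebraic degree of $F$ may be exponential in $J$.

\begin{proof}
Extend each $F_j$ to $\R^k$ by composing with the coordinatewise projection onto the cube. This preserves the Lipschitz bound and increases the length of the formulas polynomially. Put $\eta=2^{-b-2}$.

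\step{Step 1 (One chart for all summands).}
Let $Q(x,y)$ be the product of all nonzero polynomials in the formulas. A graph has empty interior, so $Q(x,F_j(x))=0$ for all $x$ and $j$. Apply Lemma~\ref{lem:roots} to $Q$, with shifts of size at most $2^{-b}\eta$.

Fix a pair $(\varphi,\sigma)$. Each nonzero polynomial in the formulas divides $Q$, so it vanishes identically or nowhere along each real branch. Its sign along that branch is then constant over $(-4,4)^k$. It follows that each $F_j\circ\varphi$ coincides on this cube with a single real branch, which can be identified at $u=0$. Approximate these branches to within $\eta/J$ and add. This gives a polynomial $R$ with $|R-F\circ\varphi|\le\eta$ on $[-3,3]^k$.

\step{Step 2 (Return to the original coordinates).}
The map $u(x)=\varphi^{-1}(x+\sigma)$ is polynomial. By the Lipschitz bound,
\[
|R(u(x))-F(x)|\le2\eta\qquad\text{whenever }u(x)\in[-3,3]^k.
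\]
Compute a bound $A\le2^{\poly}$ for $|R\circ u|+|F|$ on $[0,1]^k$. Choose a polynomially bounded $m$ with $k4^{-m}\le\eta$ and $(3/2)^{2m}\ge A$, and set
\[
P_{\varphi,\sigma}(x)=R(u(x))+\sum_{i=1}^k\bigl(u_i(x)/2\bigr)^{2m}.
\]
Then $P_{\varphi,\sigma}\ge F-2\eta$ on all of $[0,1]^k$, since the sum exceeds $A$ wherever $u(x)\notin[-3,3]^k$. Also $P_{\varphi,\sigma}\le F+3\eta$ wherever $u(x)\in[-1,1]^k$. By property (i), the minimum over all pairs is within $3\eta$ of $F$.
\end{proof}

\section{Certification at Bounded Tree-Depth}
\label{sec:cert}

\subsection{Setup and notation}
\label{sec:setup}

Fix integers $h$ and $\ell$. A \emph{model} consists of a potential $U=\sum_aU_a$ and a box $K\subset\R^d$, that is, a product of nondegenerate compact intervals with rational endpoints. Let $n\ge d$ be its length in bits. Put $Z=\int_Ke^{-U}$, and let $\pi=e^{-U}/Z$ on $K$. We make three assumptions.

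\begin{assumption}[Closed-form factors]\label{asm:form}
Each $U_a$ is computed from the variables and rational constants by a circuit of depth at most $\ell$. The gates are rational linear combinations, products, maxima and minima, each with any number of arguments, together with $1/t$, $\exp t$ and $\log t$.
\end{assumption}

\begin{assumption}[Range bound]\label{asm:range}
An integer $B$ is supplied such that, on $K$, every gate has absolute value at most $2^B$, and every argument of a reciprocal or a logarithm is at least $2^{-B}$.
\end{assumption}

\begin{assumption}[Hierarchy]\label{asm:depth}
An elimination forest of height at most $h$ is supplied.
\end{assumption}

\noindent
For a polynomial potential, $B=\poly(n)$ is automatic, while the stiffness $\sup_K\|\nabla U\|\cdot\operatorname{diam}K$ can be exponential in $n$. Logistic likelihoods and $\tanh$ layers also have $B=\poly(n)$ when written as
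\[
\log(1+e^t)=\max(t,0)+\log\bigl(1+e^{-|t|}\bigr),\qquad
\tanh t=\frac{e^{t-|t|}-e^{-t-|t|}}{e^{t-|t|}+e^{-t-|t|}}.
\]
The same device applies to the log-density of a finite mixture.

\subsection{A calculus of envelopes}

Put $N=n+B$. A function on $[0,1]^k$, with $k\le h$, that is determined by the model will be called \emph{explicit} if we have a procedure that, given $b$, returns an envelope within $2^{-b}$ of it in time $\poly(N+b)$. Taking $b=0$ shows that an explicit function is bounded by $2^{\poly(N)}$.

\begin{lemma}[Closure]\label{lem:closure}
The following operations preserve explicitness:
\begin{enumerate}[label=(\alph*),nosep]
\item linear combinations (with coefficients of polynomial length), products, maxima and minima of polynomially many functions sharing a common time bound;
\item passing from $F$ to $\min_{y\in[0,1]}F(x,y)$ or to $\int_0^yF(x,t)\,dt$;
\item passing to $1/F$ or $\log F$ when $F\ge2^{-m}$, and to $e^F$ when $F\le m$, for a known $m\le\poly(N)$.
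\end{enumerate}
Each operation calls each operand a bounded number of times, at precision $\poly(N+b)$. Any nesting of these operations to bounded depth therefore takes polynomial time.
\end{lemma}

\begin{proof}
On the stated ranges, each operation amplifies small uniform errors by at most $2^{\poly(N)}$. We may therefore replace the operands by sufficiently accurate envelopes. It then suffices to write the result, up to a small error, as a $2^{\poly}$-Lipschitz sum of semialgebraic functions with formulas of polynomial length. Theorem~\ref{thm:envelope}, with $b$ increased polynomially, does the rest.

\step{Part (a).}
Take all pairwise differences of the polynomials in the operands. They realise polynomially many sign conditions, because $k$ is fixed. On each of these, the result is a single polynomial of polynomial size. This gives a formula for its graph. The result is continuous, and hence $2^{\poly}$-Lipschitz.

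\step{Part (b).}
The minimum over $y$ is Lipschitz, and quantifier elimination gives its graph. For the integral of $E=\min_iP_i$, compute a cylindrical decomposition of $(x,y,t)$-space, with $t$ last. Adapt it to the differences $P_i(x,t)-P_j(x,t)$ and to the region where $(x,y)$ is in the cube and $0<t<y$. Each band of this region has the form
\[
\{(x,y)\in C,\ \alpha(x,y)<t<\beta(x,y)\},
\]
and $E$ equals a single $P_i$ on it. Let $A_i$ be a polynomial antiderivative of $P_i$ in $t$. The band contributes the function $1_C\cdot\bigl(A_i(x,\beta)-A_i(x,\alpha)\bigr)$, whose graph is obtained by eliminating boundedly many quantifiers. The integral is the sum of these polynomially many functions, and it is $2^{\poly}$-Lipschitz.

\step{Part (c).}
Let $E$ approximate $F$. The function $1/E$ is semialgebraic and $2^{\poly}$-Lipschitz. For the exponential, evaluate a Taylor polynomial of degree $O(m+b)$ at $\max(E,-b-2)$. For the logarithm, increase $m$ so that $F\le2^m$, and identify $[2^{-m-1},2^{m+1}]$ affinely with $[0,1]$. On this interval $1/t$ is explicit, so $\log t$ is explicit by (b). Compose an envelope for $\log t$ with $E$. The composition is $2^{\poly}$-Lipschitz, and its graph needs one quantified variable.
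\end{proof}

\subsection{Main theorem}

\begin{theorem}[Certified flow on a box]\label{thm:main}
Fix $h$ and $\ell$. Given $b\ge1$ and a model satisfying Assumptions~\ref{asm:form}--\ref{asm:depth}, a deterministic algorithm computes, in time $\poly(n+B+b)$,
\begin{enumerate}[label=(\alph*),nosep]
\item $\log Z$ and $\min_KU$, each to within $2^{-b}$;
\item $d$ envelopes that define a triangular bi-Lipschitz flow $T:K\to[0,1]^d$, whose density $q$ (for the uniform base) satisfies $q\ge(1-2^{-b})\pi$ everywhere on $K$.
\end{enumerate}
In particular, the independence sampler with proposal $q$ has
\[
\boxed{\;\gamma\ge1-2^{-b}.\;}
\]
The maps $T$, $T^{-1}$ and $\log q$ can be evaluated to within $2^{-b'}$ in time $\poly(n+B+b+b')$.
\end{theorem}

\begin{proof}
Rescale $K$ to $[0,1]^d$. This adds one layer of linear gates and changes $\log Z$ by the computable constant $\log\Vol K$. By Lemma~\ref{lem:closure} and Assumptions~\ref{asm:form}--\ref{asm:range}, every factor is an explicit function of its at most $h$ variables.

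\step{Step 1 (Messages).}
Assign each factor to its deepest variable, and constant factors to a root. Let $A(v)$ be the set of proper ancestors of $v$. Working upwards from the leaves, define
\[
G_v(x_{A(v)},x_v)=\sum_{a\text{ assigned to }v}U_a+\sum_{c\text{ child of }v}M_c,
\qquad
M_v(x_{A(v)})=-\log\int_0^1e^{-G_v}\,dx_v.
\]
We claim that these functions are explicit. If the messages $M_c$ of the children are explicit, then so are $G_v$ and $\mu_v=\min_{x_v}G_v$. So are $e^{\mu_v-G_v}\le1$ and its integral
\[
I_v=\int_0^1e^{\mu_v-G_v}\,dx_v.
\]
Compute an envelope within $1$ of $G_v$, and a Lipschitz bound $\Lambda$ for it with $1\le\Lambda\le2^{\poly(N)}$. Within distance $1/\Lambda$ of a minimiser in $x_v$ we have $G_v\le\mu_v+3$. Hence
\begin{equation}\label{eq:Iv}
I_v\ge e^{-3}/\Lambda.
\end{equation}
By Lemma~\ref{lem:closure}(c), $M_v=\mu_v-\log I_v$ is explicit.

The entire computation nests $O(h+\ell)$ operations, each with $O(n)$ operands. The time bound is therefore one polynomial, valid for all $v$.

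\step{Step 2 (Evidence and minimum).}
The function $\pi_v=e^{M_v-G_v}$ is a probability density in $x_v$ for each value of $x_{A(v)}$. Hence $\prod_v\pi_v$ is a probability density on the cube. The messages of non-root vertices cancel in $\sum_v(G_v-M_v)$, leaving $U-\sum_{v\text{ root}}M_v$. It follows that
\[
\pi=\prod_v\pi_v,\qquad\log Z=-\sum_{v\text{ root}}M_v.
\]
The same recursion, with $M_v$ defined as $\min_{x_v}G_v$, gives $\min U=\sum_{v\text{ root}}M_v$. This proves (a).

\step{Step 3 (The flow).}
By \eqref{eq:Iv}, $M_v-G_v\le3+\log\Lambda$, so $\pi_v$ is explicit. Put $\eta=2^{-b}/(3d)$. Compute an envelope within $\eta$ of $\pi_v$ and add $2\eta$ to it. The result is an envelope $p_v$ with
\[
\pi_v+\eta\le p_v\le\pi_v+3\eta.
\]
Define
\[
q_v=\frac{p_v}{\int_0^1p_v\,dx_v},\qquad
T_v(x)=\int_0^{x_v}q_v(x_{A(v)},t)\,dt,\qquad
q=\prod_vq_v.
\]
Then $T$ is the transformation of \citet{Rosenblatt1952} for $q$, with ancestors ordered before descendants. In particular $T^{-1}$ carries the uniform law to $q$. Since $\int p_v\,dx_v\le1+3\eta$,
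\[
q\ge(1+3\eta)^{-d}\pi\ge(1-3d\eta)\pi=(1-2^{-b})\pi.
\]
Lemma~\ref{lem:gap} gives the bound on $\gamma$.

\step{Step 4 (Evaluation).}
Each $T_v$ is $2^{\poly}$-Lipschitz, and $\partial T_v/\partial x_v=q_v\ge\eta/2$. Solving down the at most $h$ levels of the forest shows that $T^{-1}$ is also $2^{\poly}$-Lipschitz. For rational $x_{A(v)}$, the function $p_v$ is a minimum of univariate polynomials. It can be integrated to any precision by isolating the roots of their differences, and $T_v$ can be inverted by bisection. By the Lipschitz bounds, polynomially many guard bits suffice.
\end{proof}

\noindent
A Gaussian base is obtained by composing each coordinate of $T$ with the normal quantile function. This does not change $q$.

\subsection{Certifying a trained flow}

\begin{corollary}[The true gap, to any precision]\label{cor:trained}
Let $\pi\propto e^{-U}$ and $q\propto e^{-V}$ on $K$. Suppose that $U$ and $V$ satisfy Assumptions~\ref{asm:form}--\ref{asm:depth} with the same forest, and let $n$ be their total length. Then $\log\gamma$ and the oscillation of $\log(\pi/q)$ on $K$ can be computed to within $2^{-b}$ in deterministic time $\poly(n+B+b)$.
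\end{corollary}

\begin{proof}
Let $Z_U$ and $Z_V$ be the two normalising constants. By Lemma~\ref{lem:gap},
\[
\log\gamma=\log Z_U-\log Z_V+\min_K(U-V).
\]
The oscillation equals $-\min_K(U-V)-\min_K(V-U)$. Apply Theorem~\ref{thm:main}(a) to each term.
\end{proof}

\begin{example}[Affine coupling flows]
Consider a RealNVP flow \citep{Dinh2017} with rational weights, a fixed scale clip, a fixed number of layers, and $\tanh$ conditioners of fixed depth and arbitrary width. Its negative log-density satisfies Assumptions~\ref{asm:form}--\ref{asm:range}, up to an additive constant, with $B=\poly(n)$. In fixed dimension, Assumption~\ref{asm:depth} holds with $h=d$. In growing dimension, it holds if each coordinate is conditioned only on its ancestors in the forest of the target. Spectral normalization is not needed in either case.
\end{example}

\subsection{Extension to the whole space}

Now let $\pi\propto e^{-U}$ be a probability density on $\R^d$. Assumption~\ref{asm:range} is replaced by the following.

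\begin{assumption}[Tail schedule]\label{asm:tail}
There are boxes $K_1,K_2,\dots$, each in the interior of the next and with union $\R^d$, such that $\pi(\R^d\setminus K_s)\le2^{-s}$. The box $K_s$, and a range bound $B_s\le\poly(n+s)$ valid on it, can be computed in time $\poly(n+s)$.
\end{assumption}

\begin{theorem}[Certified flow on $\R^d$]\label{thm:global}
Fix $h$ and $\ell$, and suppose that Assumptions~\ref{asm:form}, \ref{asm:depth} and~\ref{asm:tail} hold. For every $b\ge1$ there is a proposal $q$, the image of the uniform law under a piecewise triangular map, whose independence sampler has $\gamma\ge1-2^{-b}$ on all of $\R^d$. The part of $q$ on $K_s$ can be constructed deterministically in time $\poly(n+s+b)$. A draw from $q$, with its log-weight $-U-\log q$, can be generated to within $2^{-b'}$ in expected time $\poly(n+b+b')$.
\end{theorem}

\begin{proof}
We use a defensive mixture in the sense of \citet{Hesterberg1995}. Put $s_0=b+3+\lceil\log_2d\rceil$. For $s\ge s_0$, split $K_{s+1}\setminus K_s$ into $2d$ boxes, according to the first coordinate that leaves its range in $K_s$ and the side on which it leaves. Give each such box $C$ the weight $\omega_C=2^{-s}$, so that $\omega_C\ge\pi(C)$. These weights sum to $4d\,2^{-s_0}\le2^{-b-1}$. Give the remaining weight to $K_{s_0}$. Every box now satisfies $\omega_C\ge(1-2^{-b-1})\pi(C)$.

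Let $q_C$ be the density that Theorem~\ref{thm:main} gives on $C$ at precision $b+1$, and put $q=\sum_C\omega_Cq_C$. On each box,
\[
q\ge\omega_C\,(1-2^{-b-1})\,\frac{\pi}{\pi(C)}\ge(1-2^{-b})\,\pi,
\]
and Lemma~\ref{lem:gap} applies.

To realise $q$ as a flow, divide the range of one latent coordinate into intervals of lengths $\omega_C$. Rescale the interval of $C$ to $[0,1]$ and apply the inverse flow of $C$. That flow is built only when it is needed. Shell $s$ is selected with probability $2d\,2^{-s}$ and costs $\poly(n+s+b+b')$, which gives the stated expectation.
\end{proof}

\begin{example}[Banana]
Suppose that $U$ is a polynomial with $U(x)\ge2^{-m}\|x\|_1-2^m$ for a known $m\le\poly(n)$. Integration over the unit cube gives $Z\ge\exp(-2^{\poly(n)})$. The mass outside $[-R,R]^d$ is at most
\[
Z^{-1}e^{2^m}\,d\,2^{(m+1)d}\,e^{-2^{-m}R}.
\]
Cubes of radius $R=s\,2^{\poly(n)}$ therefore form a tail schedule. The banana potential
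\[
U=\tfrac12x_1^2+\tfrac12\bigl(x_2-\kappa(x_1^2-1)\bigr)^2+\tfrac12\sum_{j\ge3}x_j^2
\]
qualifies, because $\|x\|_1\le C(1+|\kappa|)(U+d)$ for an absolute constant $C$. Its tree-depth is two.
\end{example}

\begin{example}[Funnel]
Let $x_1\sim\mathcal N(0,9)$ and, independently for $j\ge2$, let $x_j\mid x_1\sim\mathcal N(0,e^{x_1})$. The interaction graph is a star. With $r=6(s+d)$, put
\[
K_s=\{|x_1|\le r,\ |x_j|\le3^r\text{ for }j\ge2\}.
\]
Since $3^re^{-r/2}\ge r$, Gaussian tail bounds give $\pi(\R^d\setminus K_s)\le2d\,e^{-r^2/18}\le2^{-s}$. The range bound on $K_s$ is $O(r)$, so Theorem~\ref{thm:global} applies.
\end{example}

\section{The Remaining Barrier: Long Paths}
\label{sec:barrier}

Chains are usually regarded as easy models, and at polynomial stiffness a grid does approximate them efficiently. At exponential stiffness a real variable can store a partial sum. Encoding \textsc{Subset Sum} along a path is a known device \citep{BM2018,Zeng2020}. We adapt it so that a fixed proposal has a large gap on every negative instance.

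\begin{theorem}[Hardness on paths]\label{thm:hard}
Consider models with piecewise linear factors of depth at most $4$, range bound $B\le\poly(n)$, and a path as interaction graph.
\begin{enumerate}[label=(\alph*),nosep]
\item For the uniform proposal on $K$, it is NP-hard to distinguish $\gamma\ge1/2$ from $\gamma\le2^{-d}$.
\item Unless $\mathrm{NP}=\mathrm{RP}$, no randomised polynomial-time algorithm can, for every such model, draw to accuracy $1/8$ from a proposal with $\gamma\ge1/\poly(n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $a_1,\dots,a_m$ and $t$ be positive integers. Deciding whether some subset of the $a_i$ sums to $t$ is NP-complete \citep{Karp1972}. Put
\[
d=m+1,\quad S=\sum_ia_i,\quad W=2d(S+2),\quad A=2d\lceil\log_2(16dW)\rceil,\quad K=[0,W]^d.
\]
For $x=(x_0,\dots,x_m)$ define
\begin{align*}
c_i&=\min\bigl\{|x_i-x_{i-1}|,\ |x_i-x_{i-1}-a_i|,\ (S+2-x_{i-1})_+\bigr\},\qquad1\le i\le m,\\
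c_{m+1}&=\min\bigl\{|x_m-t|,\ (S+2-x_m)_+\bigr\},\\
U&=4A\Bigl(\,\sum_{i=1}^{m+1}c_i-\bigl(\tfrac14-x_0\bigr)_+\Bigr)\;\ge\;-A.
\end{align*}

\step{Step 1 (Negative energy encodes a solution).}
If $U(x)<0$, then $x_0+\sum_ic_i<1/4$. We claim that $x_i$ is within $x_0+\sum_{j\le i}c_j$ of a subset sum of $a_1,\dots,a_i$, and that these sums increase by $0$ or $a_i$ at step $i$. This is clear for $i=0$. If it holds for $i-1$, then $x_{i-1}<S+1$. The third entry of $c_i$ then exceeds $1$, so one of the first two attains the minimum, and the claim follows for $i$. In the same way, $c_{m+1}$ forces the final sum to equal $t$. Thus $x\in[0,S+1]^d$, and $x$ is within $1/4$ of the vector of partial sums of a solution.

\step{Step 2 (The gap).}
For the uniform proposal, Lemma~\ref{lem:gap} says that $\gamma$ is the mean of $e^{-U}$ over $K$ divided by its maximum. If there is no solution, then $U\ge0$ everywhere and $U=0$ on $[S+2,W]^d$. In that case $\gamma\ge(1-1/(2d))^d\ge1/2$.

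If there is a solution, its vector $x^*$ of partial sums has $U(x^*)=-A$. By Step 1, the set $\{U<0\}$ occupies at most a fraction $(2d)^{-d}$ of $K$. Hence $\gamma\le e^{-A}+(2d)^{-d}\le2^{-d}$. This proves (a).

\step{Step 3 (A good proposal finds a solution).}
Suppose that a solution exists. The function $U/(4A)$ is $2d$-Lipschitz, so $U\le-A/2$ on $x^*+[0,1/(16d)]^d\subset K$. Therefore
\[
\int_{\{U<0\}}e^{-U}\ge e^{A/2}(16d)^{-d}\ge W^d\ge\int_{\{U\ge0\}}e^{-U},
\]
that is, $\pi(U<0)\ge1/2$. A proposal with gap $\gamma$ has $q\ge\gamma\pi$ almost everywhere, so $q(U<0)\ge\gamma/2$. Rounding a draw known to accuracy $1/8$ then yields a solution with probability at least $\gamma/2$. A solution can be checked, and repetition proves (b).
\end{proof}

\begin{corollary}[Dichotomy]\label{cor:dichotomy}
Fix $\ell\ge4$ and a class $\mathcal G$ of graphs closed under taking subgraphs. Consider pairs $(U,V)$ on a box that satisfy Assumptions~\ref{asm:form}--\ref{asm:range} and whose joint interaction graph lies in $\mathcal G$. If $\mathcal G$ has bounded tree-depth, then $\log\gamma$ can be computed to within $2^{-b}$ in time $\poly(n+B+b)$. Otherwise it is NP-hard even to distinguish $\gamma\ge1/2$ from $\gamma\le2^{-d}$.
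\end{corollary}

\begin{proof}
In the first case, depth-first search gives a forest of bounded height (Section~\ref{sec:treedepth}), and Corollary~\ref{cor:trained} applies. In the second case, $\mathcal G$ contains every path, and Theorem~\ref{thm:hard}(a) applies with $V=0$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

\paragraph{Summary of contributions.}
For closed-form models of bounded tree-depth and nesting depth, none of the three barriers of \citet{Hu2026a} prevents polynomial-time certification. Dimension enters through the number of factors, stiffness through bit lengths, and the tails through a schedule of boxes. What does obstruct certification is stiffness combined with a long chain of dependence.

\paragraph{Limitations.}
The degree of the running time grows very rapidly with $h$ and $\ell$. We have neither optimised nor implemented the algorithm. It needs the formula of the model, and the range bound and tail schedule are inputs whose validity is assumed. Dense regressions and crossed random effects have large tree-depth, so they are covered only in fixed dimension or with all but one crossed factor of bounded size. A trained flow is certified on a box. The whole-space guarantee concerns the flow that we construct, which is discontinuous between boxes.

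\paragraph{Future directions.}
Three questions seem natural. First, can the exponent be made small for two-level models with a few hyperparameters? Second, can a trained flow guide the choice of shear charts, so that only those carrying mass are refined? Third, which contraction conditions on the messages restore polynomial time for stiff chains, such as state-space models?

\end{document}
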